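# A short proof of the Lipschitzian characterization of open polyhedral multifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Gowda and Sznajder states that, for a polyhedral multifunction $F: R^n \to R^m$ with convex range, three properties coincide: $F$ is open, $F^{-1}$ is locally lower Lipschitzian throughout the range, and $F^{-1}$ is Lipschitzian on the range. We give a short proof that uses only orthogonal projection, compactness of balls, and the intermediate value theorem. It needs neither Hoffman's error bound nor the Walkup–Wets theorem, and it constructs no path or partition. The same argument shows that the first two properties are equivalent for an arbitrary range. An example shows that, for the third, convexity of the range cannot be weakened to connectedness.

*Keywords:* Polyhedral multifunction; Open; Lipschitzian; Distance function; Error bound

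## 1. Introduction

Let $F: R^n \to R^m$ be a polyhedral multifunction, that is, a set-valued map whose graph is the union of finitely many convex polyhedral sets. We are concerned with how $F^{-1}(y)$ varies as $y$ moves in the range $\operatorname{ran} F$. Write $B$ for the closed unit ball. The inverse $F^{-1}$ is *locally lower Lipschitzian* at $y^* \in \operatorname{ran} F$ if, for some $\beta > 0$,

$$F^{-1}(y^*) \subseteq F^{-1}(y) + \beta \|y - y^*\| B \quad \text{for all } y \in \operatorname{ran} F \text{ near } y^*.$$

It is *Lipschitzian* on $\operatorname{ran} F$ if, for some $\gamma > 0$,

$$F^{-1}(p) \subseteq F^{-1}(q) + \gamma \|p - q\| B \quad \text{for all } p, q \in \operatorname{ran} F. \tag{1}$$

We call $F$ *open* if $F(U)$ is open relative to $\operatorname{ran} F$ for every open $U \subseteq R^n$. Gowda and Sznajder [3, Theorem 3] showed that, when $\operatorname{ran} F$ is convex, openness is equivalent both to (1) and to the local lower Lipschitzian property at every point of the range. They applied this to piecewise affine functions and affine variational inequalities.

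The substance of their theorem is that openness implies (1). We know of two routes to this implication, and each has two stages.

The original proof starts from the theorem of Walkup and Wets [13] that the inverse of each convex piece of $F$ is Lipschitzian. It then crosses the segment $[p,q]$ by selecting pieces and maximal subintervals one after another, and proves that this process terminates.

The shorter route, presented by Dontchev and Rockafellar [2, Section 3D], starts from Robinson's theorem [9] that polyhedral multifunctions are locally upper Lipschitzian with a uniform constant. This is itself derived from the convex case, that is, from [13] or from Hoffman's bound [5]. One then applies a criterion of Li [8] and Robinson [10], which turns uniform upper Lipschitz estimates and lower semicontinuity into a Lipschitz estimate on a convex set.

The proof given here needs neither stage. For $x \in F^{-1}(p)$, we look at the real function $d(y) = \operatorname{dist}(x, F^{-1}(y))$. At each point it agrees with one of finitely many explicit Lipschitz functions, and openness makes it continuous. Hence the interval $[0, d(q)]$ is covered by finitely many intervals whose lengths are at most fixed multiples of $\|p - q\|$. Adding the lengths gives (1).

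The proof is in Section 3, which ends with a discussion of nonconvex ranges. Section 4, which the proof does not need, improves the constant and recovers the theorems of Walkup–Wets and Hoffman.

## 2. Preliminaries

All norms are Euclidean norms or the operator norms they induce. Let the graph of $F$ be $G_1 \cup \dots \cup G_L$, with each $G_j$ a convex polyhedral set in $R^n \times R^m$. The graph is closed. So for $y \in \operatorname{ran} F$ the set $F^{-1}(y)$ is nonempty and closed, and distances to it are attained.

We collect the inequalities defining $G_1, \dots, G_L$ into one list,

$$\langle a_i, u \rangle + \langle c_i, y \rangle \leqslant b_i \qquad (i = 1, \dots, N). \tag{2}$$

Each $G_j$ is then the set of pairs $(u,y)$ satisfying a certain part of the list. For $I \subseteq \{1, \dots, N\}$, let $A_I$, $C_I$ and $b_I$ have the rows $a_i^T$, $c_i^T$ and $b_i$, $i \in I$, respectively.

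Since $A_I$ is injective on $(\ker A_I)^\perp$, there is a matrix $A_I^\dagger$ with

$$A_I^\dagger A_I v = v \quad \text{for all } v \perp \ker A_I. \tag{3}$$

For definiteness, take the Moore–Penrose inverse. Put $\gamma_I := \|A_I^\dagger C_I\|$. When $I = \emptyset$, we set $\ker A_I = R^n$ and read every product beginning with $A_I^\dagger$ as zero.

## 3. Lipschitzian characterizations

Here is the theorem to be proved.

**Theorem 1** (Gowda and Sznajder [3]). *For a polyhedral multifunction $F: R^n \to R^m$ whose range is convex, the conditions below are equivalent:*

(a) *$F^{-1}$ is locally lower Lipschitzian at every point of $\operatorname{ran} F$.*

(b) *$F$ is open.*

(c) *$F^{-1}$ is Lipschitzian on $\operatorname{ran} F$.*

The proof rests on two observations about the distance function, and both have precedents. Part (i) of the lemma below is the familiar reduction of a projection problem to its active constraints; see Bergthaller and Singer [1] for the distance to one polyhedron. Part (ii) is known for all multifunctions with closed graph. Lee and Pham [7, Lemma 3.1] combine it with a Łojasiewicz inequality to obtain Hölder estimates for semialgebraic maps.

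That a continuous selection of finitely many Lipschitz functions is Lipschitz on a convex set is also known; see Hager [4] and Scholtes [12, Section 4.1]. Klatte [6] has related results on upper semicontinuous optimal value functions with polyhedral constraint maps. Our contribution is to combine these ideas for the distance to the whole set $F^{-1}(y)$, so that no theorem about its convex pieces is required. Everything we use is proved below.

**Lemma 1.** *Let $F$ be a polyhedral multifunction and fix $x \in R^n$. Define*

$$d(y) := \operatorname{dist}(x, F^{-1}(y)) \quad (y \in \operatorname{ran} F), \qquad d_I(y) := \|A_I^\dagger (b_I - C_I y - A_I x)\| \quad (y \in R^m).$$

(i) *For each $y \in \operatorname{ran} F$ there is an $I$ with $d(y) = d_I(y)$.*

(ii) *If $F$ is open, then $d$ is continuous on $\operatorname{ran} F$.*

**Proof.** (i) Let $u$ be a point of $F^{-1}(y)$ nearest to $x$. Let $I$ index the inequalities in (2) that hold with equality at $(u,y)$, and take $h \in \ker A_I$. Replacing $u$ by $u + th$ preserves these equalities and, for small $|t|$, all the inequalities that hold strictly. Hence $(u + th, y)$ stays in any $G_j$ containing $(u,y)$. It follows that $\|u - x + th\| \geqslant \|u - x\|$ for small $t$ of either sign, so $\langle u - x, h \rangle = 0$. Thus $u - x \perp \ker A_I$, and (3) gives

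$$u - x = A_I^\dagger A_I (u - x) = A_I^\dagger (b_I - C_I y - A_I x).$$

Now take norms.

(ii) The set $\{y : d(y) < r\}$ is the image under $F$ of the open ball $\{u : \|u - x\| < r\}$, so it is open in $\operatorname{ran} F$. The set $\{y : d(y) \leqslant r\}$ is the image of the compact ball $\{u : \|u - x\| \leqslant r\}$, so it is closed, because the graph of $F$ is closed. As this holds for every real $r$, the function $d$ is continuous. □

**Proof of Theorem 1.** (b) ⇒ (c): Take $p, q \in \operatorname{ran} F$ and $x \in F^{-1}(p)$. The segment $S = [p,q]$ lies in $\operatorname{ran} F$, and $d(p) = 0$. By the intermediate value theorem and the two parts of Lemma 1,

$$[0, d(q)] \subseteq d(S) \subseteq \bigcup_I d_I(S). \tag{4}$$

The function $d_I$ is Lipschitz with constant $\gamma_I$, so $d_I(S)$ is an interval of length at most $\gamma_I \|p - q\|$. Comparing lengths in (4), we obtain

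$$\operatorname{dist}(x, F^{-1}(q)) = d(q) \leqslant \Big( \sum_I \gamma_I \Big) \|p - q\|.$$

The numbers $\gamma_I$ do not depend on $x$, $p$ or $q$, and the distance is attained. So (1) holds for any positive $\gamma \geqslant \sum_I \gamma_I$.

(c) ⇒ (a): Take $\beta = \gamma$.

(a) ⇒ (b): Let $U$ be open, $x^* \in U$ and $y^* \in F(x^*)$. For $y \in \operatorname{ran} F$ near $y^*$, the set $F^{-1}(y)$ has a point within $\beta \|y - y^*\|$ of $x^*$. When $y$ is close enough to $y^*$, that point lies in $U$, and so $y \in F(U)$. □

Convexity served only to supply the connected set $S$. This gives the following result for general ranges.

**Theorem 2.** *Let $F$ be a polyhedral multifunction with arbitrary range, and put $\gamma := 1 + \sum_I \gamma_I$.*

(i) *If $F$ is open and $S \subseteq \operatorname{ran} F$ is bounded and connected, then*

$$F^{-1}(p) \subseteq F^{-1}(q) + \gamma (\operatorname{diam} S) B \quad \text{for all } p, q \in S.$$

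(ii) *Conditions* (a) *and* (b) *of Theorem 1 are equivalent.*

**Proof.** (i) For $x \in F^{-1}(p)$, the inclusions (4) hold for this $S$, and each $d_I(S)$ is an interval of length at most $\gamma_I \operatorname{diam} S$. Compare lengths as before.

(ii) The proof of (a) ⇒ (b) did not use convexity. Conversely, suppose that $F$ is open and $y^* \in \operatorname{ran} F$. The range is the union of the projections of the $G_j$ onto $R^m$. These are closed and convex, since linear images of convex polyhedral sets are convex polyhedral [11, Theorem 19.3]. Choose a neighborhood $V$ of $y^*$ that misses every projection not containing $y^*$. For $y \in V \cap \operatorname{ran} F$, some projection contains both $y$ and $y^*$, and so $[y^*, y] \subseteq \operatorname{ran} F$. Part (i), applied to this segment, gives (a). □

Remark 3.1 in the preprint [7] suggests, leaving the proof to the reader, that all of Theorem 1 remains valid for a connected range. For the global estimate (1), this is not so.

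**Example.** Let $Y \subseteq R^2$ be the connected set formed by the rays $[0,\infty) \times \{0\}$ and $[0,\infty) \times \{1\}$ together with the segment $\{0\} \times [0,1]$. Define $g(s,t) = st$ on $Y$. This function is continuous, and it is affine on each of the three parts. Therefore $F := g^{-1}$ is an open polyhedral multifunction with range $Y$. The points $(s,0)$ and $(s,1)$ are at distance one, whereas $g(s,1) - g(s,0) = s$ is unbounded. So $F^{-1} = g$ is not Lipschitzian.

## 4. Global error bounds

The constant $\sum_I \gamma_I$ suffices for Theorem 1, but it is wasteful. A few more lines, using the usual continuation argument for continuous selections (compare [4]), replace the sum by a maximum. They also recover the constant of [3, Lemma 1], which is the largest Lipschitz constant of the inverses of the pieces. Let $F_j$ denote the multifunction with graph $G_j$.

**Theorem 3.** *Let $F$ be an open polyhedral multifunction with convex range. Let $\lambda$ be either $\max_I \gamma_I$ or a common Lipschitz constant of $F_1^{-1}, \dots, F_L^{-1}$ on their domains. Then*

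$$\operatorname{dist}(x, F^{-1}(q)) \leqslant \lambda \|p - q\| \quad \text{for all } x \in \operatorname{dom} F,\ p \in F(x),\ q \in \operatorname{ran} F.$$

**Proof.** The range is covered by finitely many sets on each of which $d$ is Lipschitz with constant $\lambda$. For the first choice of $\lambda$, take the sets $\{y : d(y) = d_I(y)\}$. For the second, take the sets $\{y \in \operatorname{ran} F_j : d(y) = \operatorname{dist}(x, F_j^{-1}(y))\}$.

Put $y_t = p + t(q - p)$ and $\psi(t) = d(y_t) - \lambda t \|p - q\|$. Then $\psi$ is continuous on $[0,1]$ and $\psi(0) = 0$. Suppose that $\psi(1) > 0$, and let $s$ be the largest zero of $\psi$, so that $\psi > 0$ on $(s,1]$. Since the cover is finite, there is a sequence $t_k \in (s,1]$ decreasing to $s$ with all the $y_{t_k}$ in one member of the cover. The Lipschitz estimate on that member gives $\psi(t_1) \leqslant \psi(t_k)$. But $\psi(t_1) > 0$ and $\psi(t_k) \to 0$, a contradiction. Hence $\psi(1) \leqslant 0$, as required. □

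The convex case, from which the earlier proofs start, can now be read off from the proof of Theorem 1.

**Corollary 1** (Walkup and Wets [13]). *If the graph of $F$ is a single convex polyhedral set, then $F^{-1}$ is Lipschitzian on $\operatorname{ran} F$.*

**Proof.** The range is convex, and the proof of (b) ⇒ (c) used openness only to make $d$ continuous on $[p,q]$. Here $d$ is a finite convex function on that segment, because the graph is convex. It is therefore upper semicontinuous on the segment. It is lower semicontinuous because the sets $\{y : d(y) \leqslant r\}$ are closed, a fact whose proof in Lemma 1 did not use openness. □

For a matrix $M$, take $F(u) = \{y : Mu \leqslant y\}$, and let $p$ be the componentwise maximum of $Mx$ and $q$. Corollary 1 then gives Hoffman's bound [5]: there is a $\gamma$, depending only on $M$, such that

$$\operatorname{dist}(x, \{u : Mu \leqslant q\}) \leqslant \gamma \|(Mx - q)^+\|$$

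for every $x$ and every $q$ for which the system is solvable.

## 5. Concluding remarks

In the proof of Theorem 1, each hypothesis has one task. Polyhedrality makes the graph closed and limits the distance function to finitely many formulas. Openness prevents that function from jumping. Convexity of the range joins any two points by a connected set whose diameter is their distance. Since the theorem is obtained in its original generality, the applications in [3] to piecewise affine functions and affine variational inequalities follow from it as they do there.
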